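# A short convergence proof for a primal-dual block-coordinate method under linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence results of Bilenne (2024) for a randomized block-coordinate version of the Chambolle–Pock algorithm. After a shift of the dual variable, a plain squared distance serves as Lyapunov function. A single descent inequality then covers constant and decreasing stepsizes. It is applied at a saddle point if one exists, and along the quadratic penalty path otherwise. In the second case the almost sure rates improve from $O(\cdot)$ to $o(\cdot)$. One clause of the original main theorem, an almost sure $o(1/k)$ rate for the last iterate, is shown to be false and is replaced by summability.

## 1. Introduction

Let $x=(x_1,\dots,x_p)\in\mathbb R^n$ be split into blocks, and split $A=(A_1\cdots A_p)$ accordingly. We study the problem

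$$\min_x\ G(x)=g(x)+h(x)\quad\text{subject to}\quad x\in\arg\min f,\qquad f(x)=\tfrac12\|Ax-b\|^2,\tag{P}$$

where $g=\sum_i g_i(x_i)$ and $h=\sum_i h_i(x_i)$ are convex and $h$ is smooth. The system $Ax=b$ may be inconsistent, and (P) need not have a Lagrange multiplier.

Malitsky (2019) analyzed the method of Chambolle and Pock (2011) on (P) by recasting it as a primal scheme close to that of Tseng (2008). The randomized versions of Luke and Malitsky (2018), Staudigl and Jacquot (2023) and Bilenne (2024) are analyzed in the same way. This route requires a second algorithm, a recursion for the averaging coefficients, a surrogate for the objective values and a series of identities for $f$. It leads to a Lyapunov function of indefinite sign.

Here we work with the original iteration and need none of these devices. Our Lemma 3.1 is related to the one-step estimate of Chambolle et al. (2018, Lemma 4.4) for the stochastic primal-dual hybrid gradient method. From that estimate, Alacaoglu et al. (2022) and Gutierrez et al. (2022) obtain almost sure convergence when a saddle point exists and there is no gradient step. Their Lyapunov functions contain cross terms between successive iterates. We avoid such terms by reading the method as a linearized augmented Lagrangian scheme, the viewpoint of Gao et al. (2016). The link with quadratic penalties is due to Malitsky (2019, Section 3.2). To our knowledge, its use in Lemma 3.2 to obtain almost sure rates is new.

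Our main target is Theorem 2.2 of Bilenne (2024). We also treat its strongly convex companion, Theorem 2.3, and keep both numbers. Neither holds exactly as printed.

- Theorem 2.2(i) asserts that $f(x^k)-f^*=o(1/k)$ almost surely. This is inferred there from summability, as in Luke and Malitsky (2018), and it is false (Proposition 2.4). We prove the summability and **every other assertion of Theorem 2.2**.
- Theorem 2.3(i) obtains $f(x^k)-f^*=o(1/k^3)$ by the same invalid inference. We prove the underlying summability, but neither prove nor refute that pointwise rate. We prove all the other assertions for the weighted average used in the original proof. The plain average named in the original statement does not have the claimed rate (Section 4).

**Notation.** We write $\|x\|_M^2=\langle Mx,x\rangle$ and $f^*=\min f$. The solution set $\mathcal S$ of (P) is assumed nonempty, with finite optimal value $G^*$. A Lagrange multiplier is a vector $v$ such that $0\in\partial G(x^*)+A^\top Av$ for some $x^*\in\mathcal S$.

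## 2. Algorithm and main results

**Assumption 2.1.** There are positive semidefinite matrices $\Upsilon=\operatorname{diag}(\Upsilon_i)$ and $\Lambda=\operatorname{diag}(\Lambda_i)$ such that, for each $i$:

(i) $g_i-\frac12\|\cdot\|^2_{\Upsilon_i}$ is proper, lower semicontinuous and convex;

(ii) $h_i$ is convex and differentiable, and for all $x_i,x_i'\in\operatorname{dom}g_i\cup\{x_i^0\}$,

$$h_i(x_i')\le h_i(x_i)+\langle\nabla h_i(x_i),x_i'-x_i\rangle+\tfrac12\|x_i'-x_i\|^2_{\Lambda_i}.$$

Here $x^0$ is the starting point, at which the original analysis also uses this inequality.

Let $B^0,B^1,\dots$ be independent, identically distributed subsets of $\{1,\dots,p\}$, with $\pi_i=\mathbb P(i\in B^k)>0$ and $\pi_{ij}=\mathbb P(i,j\in B^k)$. Put $P=\operatorname{diag}(\pi_i^{-1}I)$, and let $\Xi$ be the matrix with blocks $\pi_{ij}A_i^\top A_j/(\pi_i\pi_j)$. The parameters of the method are numbers $\sigma_k>0$ and block diagonal matrices $Q_k\succ0$, written $PT^k$ in Bilenne (2024).

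> **Algorithm 1.** Write $u^k=Ax^k-b$. Start from $x^0$ and $y^0=\sigma_0u^0$. For $k=0,1,\dots$, set
>
> $$\begin{aligned}\hat x^{k+1}&=\arg\min_x\big\{g(x)+\langle\nabla h(x^k)+A^\top y^k,x\rangle+\tfrac12\|x-x^k\|_{Q_k}^2\big\},\\ x_i^{k+1}&=\hat x_i^{k+1}\ \text{ if } i\in B^k,\qquad x_i^{k+1}=x_i^k\ \text{ otherwise},\\ y^{k+1}&=y^k+\sigma_kAP(x^{k+1}-x^k)+\sigma_{k+1}u^{k+1}.\end{aligned}$$

Only the sampled blocks of $\hat x^{k+1}$ have to be computed. With $S_k=\sum_{l<k}\sigma_l$, define the averages

$$s^k=\frac1{S_k}\sum_{l<k}\sigma_l\big(x^l+P(x^{l+1}-x^l)\big),\qquad z^k=\frac{S_ks^k+\sigma_kx^k}{S_{k+1}},\qquad \bar x^k=\frac1k\sum_{l=1}^kx^l.$$

**Constant stepsize.** Let $Q_k\equiv Q$ and $\sigma_k\equiv\sigma$, with

$$Q\succ\sigma\Xi+\Lambda.\tag{1}$$

For the preconditioner (3a) of Bilenne (2024), this is exactly condition (3b) there. That paper identifies $s^k$ with $\bar x^k$. Since in fact

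$$s^k-\bar x^k=(P-I)(x^k-x^0)/k,\tag{2}$$

we treat both sequences.

**Theorem 2.2 (Constant stepsize).** *Assume (1), and let $w^k$ stand for either $s^k$ or $\bar x^k$.*

*(i) If (P) has a Lagrange multiplier, then almost surely $x^k$ and $w^k$ converge to the same solution, $f(w^k)-f^*=O(1/k^2)$, and $\sum_k(f(x^k)-f^*)<\infty$. In particular, $\min_{k\le l\le2k}f(x^l)-f^*=o(1/k)$.*

*(ii) If $\mathcal S$ is bounded and $G$ is bounded below, then almost surely $(w^k)$ is bounded and all its limit points lie in $\mathcal S$. Moreover, $f(w^k)-f^*=o(1/k)$, both almost surely and in expectation.*

**Decreasing stepsizes.** Let $\Upsilon\succ0$ and $A\ne0$. Let $1/\alpha$ and $\kappa$ be the spectral radii of $\Xi\Upsilon^{-1}P$ and $\Lambda\Upsilon^{-1}P$, and set

$$Q_k=P^{-1}\Upsilon/\tau_k,\qquad\sigma_k=\alpha(1/\tau_k-\kappa),\qquad0<\tau_0<1/\kappa.\tag{3}$$

Bilenne (2024, equations (6) and (7)) gives two rules for $\tau_k$. In the *exact rule*, $\tau_{k+1}$ is the largest, over $i$, of the positive roots $\tau$ of

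$$(1/\tau-\kappa)(1/\tau+1/\pi_i-1)=(1/\tau_k-\kappa)(1/\tau_k+1/\pi_i).\tag{4}$$

In the *polynomial rule*, $\tau_{k+1}=\tau_k-\frac12\tau_k^2+c_3\tau_k^3+c_4\tau_k^4$, where

$$c_3=\gamma\big(\tfrac{17}8\delta^2+\tfrac34\delta+\tfrac18+\kappa\big),\quad c_4=\gamma\big(2\delta+\tfrac12\big)\kappa,\quad\delta=\max_i|1/\pi_i-\kappa|,\quad\gamma>1,$$

and $\tau_0$ is small enough for $\tau_k$ to decrease to $0$.

**Theorem 2.3 (Strong convexity).** *Use (3) with either rule, and let $x^*$ be the solution of (P).*

*(i) If (P) has a Lagrange multiplier, then almost surely $\|x^k-x^*\|=O(1/k)$, both $f(s^k)-f^*$ and $f(z^k)-f^*$ are $O(1/k^4)$, and $\sum_kk^2(f(x^k)-f^*)<\infty$. In particular, $\min_{k\le l\le2k}f(x^l)-f^*=o(1/k^3)$.*

*(ii) With or without a multiplier, $x^k$ and $s^k$ converge to $x^*$ almost surely. Moreover, $f(s^k)-f^*=o(1/k^2)$, both almost surely and in expectation.*

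The minimum over $l$ cannot be removed from Theorem 2.2(i).

**Proposition 2.4.** *There is an instance of Theorem 2.2(i), with $h=0$ and one block drawn uniformly at each step, in which $\limsup_k k(f(x^k)-f^*)\ge\frac12$ with positive probability.*

This is proved in Appendix B and is not used in the proofs of the theorems.

## 3. Convergence analysis

Let $\mathbb E_k$ denote expectation given $B^0,\dots,B^{k-1}$. Each iterate takes finitely many values, so integrability is automatic. We use the facts that a nonnegative supermartingale $(X_k)$ converges almost surely and satisfies the maximal inequality $\mathbb P(\sup_kX_k\ge\beta)\le\mathbb EX_0/\beta$.

### 3.1. A shifted dual variable

Replace $b$ by its projection onto the range of $A$. This changes $y^k$ only by an element of $\ker A^\top$, leaves $x^k$ unchanged, and turns $f$ into $f-f^*$. So we assume from now on that $f^*=0$.

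Put $\lambda^k=y^k-\sigma_ku^k$. The dual update becomes

$$\lambda^{k+1}=y^k+\sigma_kAP(x^{k+1}-x^k).\tag{5}$$

Summing from $\lambda^0=0$ gives

$$\lambda^k=S_k(As^k-b),\qquad y^k=S_{k+1}(Az^k-b).\tag{6}$$

Feasibility rates are therefore bounds on the dual variables.

### 3.2. The descent inequality

Let $L(x,y)=G(x)+\langle y,Ax-b\rangle$ and $d^k=\hat x^{k+1}-x^k$. Define

$$V_k(x,y)=\tfrac12\|x^k-x\|_{M_k}^2+\tfrac12\|\lambda^k-y\|^2,\qquad M_k=\sigma_k\big(PQ_k+(P-I)\Upsilon\big).$$

We need $S_k\to\infty$ and, from some index $k_0$ on, the stepsize conditions (33) of Bilenne (2024):

$$R_k:=Q_k-\sigma_k\Xi-\Lambda\succeq0,\qquad M_{k+1}\preceq\sigma_kP(Q_k+\Upsilon).\tag{7}$$

Under (1) we take $\Upsilon=0$, and (7) holds with $k_0=0$. Decreasing stepsizes are checked in Section 4.

**Lemma 3.1.** *For $k\ge k_0$, $x\in\operatorname{dom}g$ and any $y$,*

$$\mathbb E_kV_{k+1}(x,y)\le V_k(x,y)-\sigma_k\big[L(\hat x^{k+1},y)-L(x,y^k)\big]-\tfrac{\sigma_k^2}2\|u^k\|^2-\tfrac{\sigma_k}2\|d^k\|_{R_k}^2.$$

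*Proof.* Write $\hat x=\hat x^{k+1}$ and $N=Q_k+\Upsilon$. The function minimized by $\hat x$ is strongly convex with modulus $N$. Also, $h(\hat x)-h(x)\le\langle\nabla h(x^k),\hat x-x\rangle+\frac12\|d^k\|_\Lambda^2$. Hence

$$L(\hat x,y^k)-L(x,y^k)\le\tfrac12\|x^k-x\|_{Q_k}^2-\tfrac12\|\hat x-x\|_N^2-\tfrac12\|d^k\|_{Q_k-\Lambda}^2.$$

Block by block, $\|\hat x-x\|_N^2=\mathbb E_k\|x^{k+1}-x\|_{PN}^2-\|x^k-x\|_{(P-I)N}^2$. Substitute this, multiply by $\sigma_k$ and use (7):

$$\tfrac12\mathbb E_k\|x^{k+1}-x\|_{M_{k+1}}^2-\tfrac12\|x^k-x\|_{M_k}^2\le\sigma_k\big[L(x,y^k)-L(\hat x,y^k)\big]-\tfrac{\sigma_k}2\|d^k\|_{Q_k-\Lambda}^2.$$

The vector $AP(x^{k+1}-x^k)$ in (5) has conditional mean $Ad^k$ and mean square $\|d^k\|_\Xi^2$. Expanding both $\lambda^{k+1}$ and $\lambda^k$ around $y^k$ gives

$$\tfrac12\mathbb E_k\|\lambda^{k+1}-y\|^2-\tfrac12\|\lambda^k-y\|^2=\sigma_k\langle y^k-y,Ad^k+u^k\rangle+\tfrac{\sigma_k^2}2\big(\|d^k\|_\Xi^2-\|u^k\|^2\big).$$

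The inner product equals $L(\hat x,y^k)-L(\hat x,y)$. Add the last two displays. ∎

### 3.3. With a Lagrange multiplier

A multiplier $v$ provides a saddle point $(x^*,y^*)$ with $y^*=Av$, that is, a pair with $Ax^*=b$ and $0\in\partial G(x^*)+A^\top y^*$. At any saddle point the bracket in Lemma 3.1 is nonnegative. So $V_k(x^*,y^*)$ is a nonnegative supermartingale, and the subtracted terms have summable expectations. Almost surely, then,

$$V_k(x^*,y^*)\ \text{converges},\qquad\sum_k\big(\sigma_k^2\|u^k\|^2+\sigma_k\|d^k\|_{R_k}^2\big)<\infty.\tag{8}$$

In particular $\lambda^k$ and $y^k$ are bounded, and (6) gives

$$f(s^k)=O(1/S_k^2),\qquad f(z^k)=O(1/S_k^2).\tag{9}$$

### 3.4. Without a Lagrange multiplier

Assume that $\mathcal S$ is bounded and $G$ is bounded below. If one sublevel set of a closed proper convex function is nonempty and bounded, then all are bounded (Rockafellar, 1970, Corollary 8.7.1). Following Malitsky (2019), we apply this to $\max(G-G^*,f)$. Together with lower semicontinuity, it gives:

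**(F)** *If $\limsup G(w^k)\le G^*$ and $f(w^k)\to0$, then $(w^k)$ is bounded and its limit points lie in $\mathcal S$.*

It also shows that, for $t>0$, the function $G+tf$ attains its minimum $\psi(t)\le G^*$ at some point $x(t)$. Put $r(t)=Ax(t)-b$ and $y(t)=t\,r(t)$. The optimality condition at $x(t)$ says that

$$D_t(x):=L(x,y(t))-L(x(t),y(t))\ge0\quad\text{for all }x.$$

From now on $t$ ranges over $1,2,4,\dots$ Evaluating $G+\frac t2f$ at $x(t)$ gives $\frac t2f(x(t))\le\psi(t)-\psi(t/2)$. This telescopes to

$$\sum_t t\,f(x(t))\le2(G^*-\inf G)<\infty.\tag{10}$$

Thus $\|y(t)\|^2=2t^2f(x(t))=o(t)$, and (F) applies to $x(t)$.

We use $(x(t),y(t))$ in place of a saddle point for as long as $S_k\le t$. We also track the sampling error

$$m^k=\sum_{l<k}\big(P(x^{l+1}-x^l)-d^l\big),$$

a martingale with $\mathbb E_k\|m^{k+1}\|^2\le\|m^k\|^2+\|d^k\|_P^2$. Under (1), fix $\eta>0$ with $2\eta P\preceq\sigma R_0$. For decreasing stepsizes, take $\eta=0$. Set

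$$W_k(t)=V_k(x(t),y(t))+\eta\|m^k\|^2+\sum_{k_0\le l<k}\sigma_lD_t(\hat x^{l+1}).$$

**Lemma 3.2.** *Let $t_k$ be the least $t\in\{1,2,4,\dots\}$ with $t\ge S_k$. Then $W_k(t_k)=o(S_k)$ and $f(s^k)=o(1/S_k)$, both almost surely and in expectation.*

*Proof.* Fix $t$. At $(x(t),y(t))$, the bracket in Lemma 3.1 equals $D_t(\hat x^{k+1})-\langle y^k-y(t),r(t)\rangle$. Since $\frac12\|\lambda^k-y(t)\|^2\le W_k$, Young's inequality gives

$$\begin{aligned}\mathbb E_kW_{k+1}&\le W_k+\sigma_k\langle\lambda^k-y(t),r(t)\rangle+\sigma_k^2\big(\langle u^k,r(t)\rangle-\tfrac12\|u^k\|^2\big)\\&\le W_k+\sigma_k\Big(\frac{W_k}{t+S_k}+(t+S_k)f(x(t))\Big)+\sigma_k^2f(x(t))\\&=(t+S_{k+1})\Big(\frac{W_k}{t+S_k}+\sigma_kf(x(t))\Big).\end{aligned}$$

So, over the indices $k\ge k_0$ with $S_k\le t$, the process

$$X_k=\frac{W_k}{t+S_k}+(t-S_k)f(x(t))\ \ge\ \frac{W_k}{2t}$$

is a nonnegative supermartingale. As $x(t)$ is bounded, $\mathbb EX_{k_0}\le\varepsilon_t:=C\big(1/t+tf(x(t))\big)$, with $C$ independent of $t$. Over the same indices, and for every $\beta>0$, we obtain

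$$\mathbb EW_k(t)\le2t\varepsilon_t,\qquad\mathbb P\big(\max_kW_k(t)\ge\beta t\big)\le2\varepsilon_t/\beta.$$

By (10), $\sum_t\varepsilon_t<\infty$. Since $t_k\le2S_k$ for large $k$, the claim on $W_k$ follows in expectation, and almost surely by the Borel–Cantelli lemma. Finally, (6) gives $S_k^2f(s^k)=\frac12\|\lambda^k\|^2\le2W_k(t_k)+\|y(t_k)\|^2$. ∎

## 4. Stepsizes in the strongly convex case

We check that both rules satisfy (7) for large $k$, and that

$$\sigma_k=\Theta(k),\qquad S_k=\Theta(k^2),\qquad M_k\succeq ck^2I\ \text{ for some }c>0.\tag{11}$$

The definitions of $\alpha$ and $\kappa$ give $\alpha\Xi\preceq P^{-1}\Upsilon$ and $\Lambda\preceq\kappa P^{-1}\Upsilon$. Hence $R_k\succeq0$. Put $a_k=1/\tau_k-\kappa$ and $\Delta_k=a_{k+1}-a_k$. The second condition in (7) is (4) with $\tau=\tau_{k+1}$ and "$\le$" in place of "$=$". Equivalently,

$$\Delta_k\,(2a_k+\kappa+1/\pi_i-1+\Delta_k)\le a_k\quad\text{for all }i.\tag{12}$$

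*Exact rule.* For each $i$, equality in (12) has a root in $(0,\frac12)$, and the rule selects the smallest of these roots. So (12) holds. With $q=\max_i1/\pi_i$, we also get

$$\tfrac12>\Delta_k\ge\frac{a_k}{2a_k+\kappa+q}\ge\frac{a_0}{2a_0+\kappa+q}.$$

*Polynomial rule.* Here $\Delta_k=\frac12+(\frac14-c_3)\tau_k+O(\tau_k^2)$. The left side of (12) minus the right side therefore tends to

$$\tfrac14+\tfrac12(\kappa+1/\pi_i)-2c_3\le\tfrac14+\kappa+\tfrac\delta2-2c_3<0.$$

In both cases $a_k=\Theta(k)$, which gives (11).

The weights in $s^k$ are necessary in Theorem 2.3. Take $p=1$, $A=\operatorname{diag}(1,2)$, $b=0$, $h=0$ and $x^0=(1,0)$, and let $g$ be $\frac12\|\cdot\|^2$ plus the indicator of $\mathbb R^2_+$. With $\Upsilon=I$ and $\Lambda=0$ we get $x^1=\big(3/(4+4\tau_0),0\big)$. All iterates are nonnegative, so $f(\bar x^k)\ge f(x^1)/k^2$, although $0$ is a multiplier.

## Appendix A. Proofs of Theorems 2.2 and 2.3

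### A.1. Convex case

*Proof of Theorem 2.2.* (i) Here $\sqrt{V_k(x,y)}$ is the distance from $(x^k,\lambda^k)$ to $(x,y)$ in a fixed norm, so the usual Fejér argument applies (cf. Combettes and Pesquet, 2015). Almost surely, (8) holds for every point of a countable dense set of saddle points. By the triangle inequality, $V_k$ then converges at every saddle point.

On this event $(x^k,\lambda^k)$ is bounded, $u^k\to0$ and $d^k\to0$. Let $(x,y)$ be a cluster point, so that $Ax=b$. Passing to the limit in

$$-\nabla h(x^k)-A^\top(\lambda^k+\sigma u^k)-Qd^k\in\partial g(x^k+d^k)$$

shows that $(x,y)$ is a saddle point. Then $V_k(x,y)$ converges, and its limit must be $0$. So $x^k\to x\in\mathcal S$ and $\bar x^k\to x$. By (2), $s^k-\bar x^k=O(1/k)$. The remaining claims follow from (8) and (9).

(ii) By Lemma 3.2, $\|x^k\|^2+\|m^k\|^2=o(k)$ and $f(s^k)=o(1/k)$, almost surely and in expectation. Let

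$$\tilde x^k=\frac1k\sum_{l=1}^k\hat x^l=s^k-\frac{m^k}k.$$

In view of (2), the squared distances between $s^k$, $\bar x^k$ and $\tilde x^k$ are $o(1/k)$ in both senses. Hence so are $f(\bar x^k)$ and $f(\tilde x^k)$.

With $t=t_k$, convexity gives $D_t(\tilde x^k)\le W_k(t)/S_k$. Also, $\|y(t)\|=o(\sqrt k)$ and $\|r(t)\|=o(1/\sqrt k)$. Therefore, almost surely,

$$G(\tilde x^k)=G(x(t))+D_t(\tilde x^k)+\big\langle y(t),\,r(t)-(A\tilde x^k-b)\big\rangle\le G^*+o(1).$$

So (F) applies to $\tilde x^k$, and its conclusion carries over to $s^k$ and $\bar x^k$. ∎

### A.2. Strongly convex case

*Proof of Theorem 2.3.* (i) Insert (11) into (8) and (9).

(ii) By strong convexity, $G$ is bounded below and $\mathcal S=\{x^*\}$. Lemma 3.2 and (11) give the rates for $f(s^k)$, and also $x^k-x(t_k)\to0$ almost surely. By (F), $x(t_k)\to x^*$. Hence $x^k\to x^*$, and averaging gives $s^k\to x^*$. ∎

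## Appendix B. Proof of Proposition 2.4

The idea is that a slow rotation keeps the iterates moving for a long time, and a rare run of draws turns this motion into a large residual. A Baire category argument repeats the effect at infinitely many scales.

Take $x_1,x_2\in\mathbb R^2$ and $x_3\in\mathbb R$, with

$$A_1=I,\quad A_2=\operatorname{diag}(-1,1),\quad A_3=0,\quad b=0,\quad h=0,\quad g_1=g_2=\phi,\quad g_3=0.$$

Draw one block uniformly at each step, and let $x^0=0$, $\sigma=1$ and $Q=6I$. Since $\Xi\preceq3I$, condition (1) holds. These parameters have the form (3a) of Bilenne (2024), with block stepsizes $1,1,\frac12$.

The block $x_3$ never moves, and $\xi=(x_1,x_2,\lambda)$ is a Markov chain. With $u=A_1x_1+A_2x_2$ and $y=\lambda+u$, drawing $i\in\{1,2\}$ replaces $x_i$ by $\operatorname{prox}_{\phi/6}(x_i-A_iy/6)$. After any draw, $\lambda^{k+1}=y^k+3(u^{k+1}-u^k)$. In the norm $|\xi|^2=18\|x_1\|^2+18\|x_2\|^2+\|\lambda\|^2$, this gives

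$$|\xi^{k+1}-\xi^k|\le8\big(\|u^k\|+\|u^{k+1}\|\big).\tag{13}$$

The proof of Lemma 3.1 did not use $\lambda^0=0$. So, from any initial state, the squared distance to a saddle point in this norm is a supermartingale.

Call $k$ a *spike* if $k\|u^k\|^2>1$. Subscripts on $u,y,\lambda$ denote coordinates. For $0\le\epsilon<1$, let $e=(e_1,\epsilon)$ with $e_1=\sqrt{1-\epsilon^2}$. The *linear chain* is the one obtained when $\phi$ is the indicator of the line $\mathbb Re$.

**Lemma B.1.** *There is $p_0>0$ with the following property. For every $\rho>0$ there are $N_0$ and $\epsilon_0>0$ such that, if $0<\epsilon<\epsilon_0$, the linear chain started at any time $\ge N_0$ from any state with $|\xi|\ge\rho$ has a spike with probability at least $p_0$.*

*Proof.* Index the steps from the start. By homogeneity we may assume $|\xi^0|=\rho$, so that $\mathbb E|\xi^k|^2\le\rho^2$. Below, $c,C,\nu,p_1$ are positive absolute constants, $C$ may change from line to line, and $\epsilon$ is small.

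Put $a=\langle e,x_1+x_2\rangle$ and $\zeta=\lambda_2+3\mathrm ia\in\mathbb C$. For $\epsilon=0$, the linear map $\xi\mapsto(u,d_1,d_2,\zeta)$ is injective. Indeed, $d_1=d_2=0$ forces $y_1=0$ and $x_1,x_2\in\mathbb Re$, and then $u=0$ and $\zeta=0$ force $\xi=0$. So, for small $\epsilon$, one of these four quantities initially has norm at least $c\rho$.

If it is $u$, $d_1$ or $d_2$, then $\max(\|u^0\|,\|u^1\|)\ge c\rho/2$ with probability at least $1/3$. This is a spike once $N_0>4/(c\rho)^2$. Assume therefore that $|\zeta^0|\ge c\rho$.

*Rotation.* Since $\hat x_1+\hat x_2=(a-\epsilon y_2/3)e$, we have

$$\mathbb E_ka^{k+1}=a^k-\epsilon y_2^k/9,\qquad\mathbb E_k\lambda_2^{k+1}=\lambda_2^k+\epsilon\,(a^k-\epsilon y_2^k/3).$$

Equivalently,

$$\mathbb E_k\zeta^{k+1}=(1-\mathrm i\epsilon/3)\zeta^k-\mathrm i\epsilon u_2^k/3-\epsilon^2y_2^k/3.$$

Once blocks 1 and 2 have both been drawn, $x_1,x_2\in\mathbb Re$ and $u_2=\epsilon a$. This fails at step $k$ with probability at most $2(2/3)^k$. By Cauchy–Schwarz, $\mathbb E|u_2^k|\le C\rho\,(\epsilon+(2/3)^{k/2})$. Summing the errors gives

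$$|\mathbb E\zeta^k-\exp(-\mathrm ik\epsilon/3)\zeta^0|\le C\rho\,(k\epsilon^2+\epsilon).$$

Fix $\nu$ with $2C\nu\le c/4$. As $k$ runs over $[\nu/\epsilon^2,2\nu/\epsilon^2]$, the phase makes a full turn in steps of $\epsilon/3$. So some $n$ in this interval has $\mathbb Ey_2^n\ge c\rho/2$. Since $\mathbb E|\xi^n|^2\le\rho^2$, the Cauchy–Schwarz and Markov inequalities show that the event

$$\mathcal E=\{y_2^n\ge c\rho/4,\ \ |\xi^n|\le C\rho,\ \ x_1^n,x_2^n\in\mathbb Re\}$$

has probability at least $p_1$, for suitable $C$ and $p_1$.

*Amplification.* Consider a state with $x_1,x_2\in\mathbb Re$ and $y_2\ge Y:=c\rho/8$. Drawing $i\in\{1,2\}$ changes $u$ by $-\frac16\langle A_ie,y\rangle A_ie$. The two resulting values of $u_1$ differ by $e_1\epsilon y_2/3$. So one of these draws gives $|u_1|\ge e_1\epsilon Y/6$, and then $|\langle A_je,u\rangle|\ge e_1^2\epsilon Y/6$ for some $j\in\{1,2\}$.

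Next, $K$ draws of block 3 leave $u$ fixed and add $Ku$ to $y$. Drawing $j$ at once, or after these $K$ draws, gives two residuals at distance $\frac K6|\langle A_je,u\rangle|$ from each other. Thus some sequence of at most $K+2$ draws leads to $\|u\|\ge K\epsilon Y/100$. Fix $K$ with $\nu(KY/100)^2>1$. From step $n$ on, such a residual is a spike.

Fix $J$ with $(1-3^{-K-2})^J\le\frac12$. Neither $J$ nor $K$ depends on $\epsilon$. On $\mathcal E$, during the next $J(K+2)$ steps, the state is bounded independently of $\epsilon$ and $u_2=\epsilon a$. So $y_2$ changes by $O(\epsilon)$ and stays above $Y$. Each of the $J$ windows of $K+2$ steps therefore contains a spike with conditional probability at least $3^{-K-2}$. Take $p_0=\min(1/3,p_1/2)$. ∎

*Proof of Proposition 2.4.* Let $\mathcal C$ be the set of convex functions $\phi:\mathbb R^2\to[0,\infty)$ that vanish at some point $v$ of $[0,1]\times\{0\}$. For such $\phi$, the state $(v,v,0)$ is a saddle point. Under locally uniform convergence, $\mathcal C$ is completely metrizable.

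Let $\mathcal O_N$ be the set of $\phi\in\mathcal C$ for which a spike $k\ge N$ occurs with probability greater than $p_0/5$. For each finite sequence of draws, the iterates depend continuously on $\phi$. Hence $\mathcal O_N$ is open. We show that it is dense.

Given $\phi\in\mathcal C$ and $r>0$, choose distinct $v^+,v^-\in[0,1]\times\{0\}$ with $\phi(v^\pm)<r$. Set

$$\phi_\epsilon^\pm(x)=\max\{\phi(x)-r,\ r\operatorname{dist}(x,v^\pm+\mathbb Re)\}.$$

These functions lie in $\mathcal C$ and differ from $\phi$ by at most $r(1+\|x\|)$. It suffices to show that one of them lies in $\mathcal O_N$.

Near $v^\pm$ only the second term of the maximum is active. So there is $R>0$, independent of $\epsilon$, with the following property: within distance $R$ of $\xi^\pm=(v^\pm,v^\pm,0)$, the difference $\xi-\xi^\pm$ moves as the linear chain. For $\epsilon>0$ the vectors $A_1e$ and $A_2e$ are independent, so $\xi^\pm$ is the only saddle point. By Appendix A.1, the chain converges to it almost surely.

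Choose $\rho>0$ with $4\rho<|\xi^+-\xi^-|$ and $(2\rho/R)^2\le p_0/2$. Since $\mathcal O_N$ decreases with $N$, we may assume $N\ge N_0$ and $16/\sqrt N\le\rho$. Because $\phi_0^+=\phi_0^-$, for one of the two signs we have

$$\mathbb P\big(|\xi^N-\xi^\pm|>2\rho\big)\ge\tfrac12$$

at $\epsilon=0$. By continuity the same holds for some $0<\epsilon<\epsilon_0$. Fix this sign and this $\epsilon$.

On that event, let $n>N$ be the first time with $|\xi^n-\xi^\pm|\le2\rho$. Either $n-1$ or $n$ is a spike, or (13) gives $|\xi^n-\xi^\pm|\ge\rho$. In the latter case, run the linear chain from $\xi^n-\xi^\pm$ with the same draws. It has a spike with conditional probability at least $p_0$, by Lemma B.1. It leaves the ball of radius $R$ with conditional probability at most $p_0/2$, by the maximal inequality. Altogether, a spike $k\ge N$ has probability at least $p_0/4$, so $\phi_\epsilon^\pm\in\mathcal O_N$.

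By Baire's theorem, some $\phi$ belongs to every $\mathcal O_N$. For this $\phi$, there are infinitely many spikes with probability at least $p_0/5$. ∎
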